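# Achieving a Quartic Error Floor and Global Flatness in Decentralized Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware decentralized training evaluates gradients at points perturbed by a radius $\rho$. Existing guarantees pay for this with an error of order $\rho^2$ in the squared gradient norm. That error is too large to detect Hessian regularization, whose squared gradient has order $\rho^4$. We go below it for GFlat, the algorithm of Choudhary, Aketi and Roy, without changing the algorithm. Let $s$ be the weight that GFlat places on the last model displacement. For Lipschitz Hessians, non-degenerate symmetric noise and small radii, we prove an error floor of order $(1-s)^2\rho^2+\rho^4$. It depends on neither the data heterogeneity nor the spectral gap, and both terms are attained. Skewed mini-batch noise admits the same bound at a suitable batch size. For additive Gaussian noise and $s=1$, the floor falls to $O(\rho^6)$ when stationarity is measured on the smoothed *global* loss. If this noise is isotropic and the global loss is convex, GFlat approaches the least Hessian trace among its minimizers at an explicit rate.

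## 1 Introduction

In decentralized learning, clients train a common model by combining local gradient steps with averaging over a sparse graph (Lian et al., 2017). Accuracy suffers when the clients hold very different data. One response is to run Sharpness-Aware Minimization (SAM) (Foret et al., 2021) at each client (Shi et al., 2023; Choudhary et al., 2025). Each client then flattens its own loss, which need not flatten the average loss.

GFlat (Choudhary et al., TMLR) addresses this mismatch by mixing two perturbation directions: the client's last displacement, with weight $s$, and its local gradient, with weight $1-s$. Its main theorem bounds the average squared gradient norm by an expression containing
$$L^2\rho^2(3+6s^2+3s^2\epsilon^2),$$
where $\epsilon$ is the worst-case distance between the directions of the displacement and the global gradient. We call such a term, which survives small step sizes and long training, an *error floor*. This floor grows with $s$, although the reported experiments favor large $s$. The theorem also gives no guarantee of flatness, and it omits a necessary variance term (Appendix A.1).

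Restoring that term and treating the perturbation as a bounded bias gives the floor $L^2\rho^2$. For SAM itself, the order $\rho^2$ is unavoidable in general (Si & Yun, 2023). In this work, we show that the displacement direction does better, as Table 1 summarizes.

**Table 1:** Guarantees for GFlat at $s=1$. The last two rows assume Lipschitz Hessians and non-degenerate noise.

| Analysis | Objective | Floor | Radius used for the rate $O(1/\sqrt{nT})$ |
|---|---|---|---|
| Choudhary et al. (TMLR), as stated | $f$ | $\rho^2(1+\epsilon^2)$ | $T^{-1/2}$ |
| Bounded-bias argument (Proposition 4) | $f$ | $\rho^2$ | $(nT)^{-1/4}$ |
| Theorem 1(a), symmetric noise | $f$ | $\rho^4$, tight | $(nT)^{-1/8}$ |
| Theorem 1(c), additive Gaussian noise | smoothed $f$ | $\rho^6$ | $(nT)^{-1/12}$ |

Our contributions are as follows:

- We remove $\epsilon$ and lower the floor to order $(1-s)^2\rho^2+\rho^4$, with an explicit extra term for skewed noise.
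- We prove non-asymptotic guarantees for the smoothed global loss and for the global Hessian trace.
- We give lower bounds showing that the local-perturbation, quartic and skewness terms are all necessary, as is some condition on the noise.

## 2 Related Work

### 2.1 Data Heterogeneity in Decentralized Learning

Decentralized SGD attains the rate $O(1/\sqrt{nT})$ under bounded heterogeneity (Lian et al., 2017; Koloskova et al., 2020). Takezawa et al. (2026) refine its noise term using the whole spectrum of the mixing matrix, and we adopt their refinement. Model differences serve as proxies for a global direction in Quasi-Global Momentum (Lin et al., 2021) and in the federated method FedLESAM (Fan et al., 2024). Zhu et al. (2023) and Wang & Johansson (2026) study the flattening effect of disagreement between clients.

### 2.2 Sharpness-Aware Minimization

Convergence at a fixed radius is studied by Si & Yun (2023), Oikonomou & Loizou (2025) and Adly & Le (2026). For heterogeneous data, the guarantees we know either shrink the radius with the horizon (Qu et al., 2022; Shi et al., 2023) or retain a non-vanishing error (Xiao et al., 2026). We know of none with a quartic floor.

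Independent random perturbations regularize the Hessian trace (Orvieto et al., 2022; Zhang et al., 2023; Ahn et al., 2024). For independent centered perturbations, a quartic floor follows from a Taylor expansion. GFlat injects no randomness, and its perturbation depends on past gradients, past perturbations and other clients. Handling this dependence is our main task. Our passage from smoothed convex losses to minimizers of least trace follows the idea of Zhang et al. (2025).

## 3 Background

There are $n$ clients, who minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$ and communicate through a mixing matrix $W=[w_{ij}]$. All start at $x^0$, and $\Delta=f(x^0)-\inf f$ is finite. Client $i$ computes mini-batch gradients
$$\nabla f_i(x;\mathcal B)=\nabla f_i(x)+\zeta_i(x).$$
For the averaged model $\bar x^t=\frac1n\sum_i x_i^t$ and an objective $h$, write
$$\mathcal G_T(h)=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla h(\bar x^t)\|^2 .$$

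Let $N(v)=v/\|v\|$, with $N(0)=0$. Given a covariance matrix $\Sigma$, the *smoothed global loss* is
$$F_\rho(x)=\mathbb E f(x+\rho N(g)),\qquad g\sim\mathcal N(0,\Sigma).$$
If $\Sigma=I$ and $\nabla^2f$ is $M$-Lipschitz, Taylor's theorem gives
$$\Big|F_\rho(x)-f(x)-\frac{\rho^2}{2d}\operatorname{tr}\nabla^2f(x)\Big|\le \frac{M\rho^3}{6}.\tag{1}$$

## 4 Methodology

We analyze the following algorithm exactly as it was proposed.

> **Algorithm 1: GFlat** (Choudhary et al., TMLR)
>
> **Input:** step size $\eta$, radius $\rho>0$, weight $s\in[0,1]$, and $x_i^{-1}=x_i^0=x^0$.
>
> At each iteration $t\ge0$, every client $i$ draws $\mathcal B_i^t$ and computes:
> 1. $u_i^t=N(x_i^{t-1}-x_i^t)$
> 2. $\xi_i^t=\rho\big(s\,u_i^t+(1-s)N(\nabla f_i(x_i^t;\mathcal B_i^t))\big)$
> 3. $G_i^t=\nabla f_i(x_i^t+\xi_i^t;\mathcal B_i^t)$
> 4. $x_i^{t+1}=\sum_j w_{ij}(x_j^t-\eta G_j^t)$

The analysis rests on two observations. First, a constant discrepancy between local gradients produces a constant offset between local models. It therefore cancels from the displacement once gossip has mixed.

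Second, near a stationary point the remaining displacement is driven by noise and by feedback from earlier perturbations. Up to second-order terms, this feedback is odd. Reversing the sign of all the noise thus reverses every perturbation, so symmetric noise produces no first-order bias.

To make this precise, we couple GFlat over short windows with an exactly odd process in which the model is frozen. Freezing a slow variable and conditioning one mixing time earlier are standard devices in stochastic approximation (Benveniste et al., 1990; Srikant & Ying, 2019). The new step is a bound on the coupling error, through normalization and gossip, whose non-vanishing part does not involve the spectral gap.

## 5 Convergence Rate Analysis

Throughout, $c$ and $C$ denote positive universal constants.

**Assumption 1** *(Smoothness).* Each map $x\mapsto\nabla f_i(x;\mathcal B)$ is $L$-Lipschitz. Each $\nabla^2f_i$ is $M$-Lipschitz in operator norm, where $M=\infty$ means that no second-order smoothness is assumed. Set $\Lambda=\min\{L,M\rho\}$.

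**Assumption 2** *(Bounded Variance).* Mini-batches are independent across clients and iterations. For all $i$ and $x$,
$$\mathbb E\zeta_i(x)=0,\qquad \mathbb E\|\zeta_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\delta^2 .$$

**Assumption 3** *(Mixing Matrix).* $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ and gap $p=1-\max_{i\ge2}|\lambda_i|>0$. For $n=1$, take $p=1$. Set
$$q=\frac1n\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i^2},\qquad \chi=\max\Big\{1,\frac1{1+\lambda_n}\Big\}.$$

With uniform weights, $\chi\le3/2$ on every ring and $\chi\le5/2$ on every two-dimensional torus.

**Assumption 4** *(Non-degenerate Noise).* There are centered reference laws $\pi_i(x)$, measurable in $x$, and constants $\kappa\ge0$, $\ell\in[0,2L]$ and $\nu>0$ such that, for all $i,x,y,v$,
$$\mathcal W_4\big(\zeta_i(y),\pi_i(x)\big)\le\kappa+\ell\|x-y\|,\tag{2}$$
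$$\mathbb E\Big\|v+\sum_jw_{ij}\phi_j\Big\|^{-4}\le\nu^{-4}\quad\text{for independent }\phi_j\sim\pi_j(x).\tag{3}$$
Here $\mathcal W_4$ is the infimum of $(\mathbb E\|\zeta-\phi\|^4)^{1/4}$ over couplings.

If $\pi_i(x)$ is the law of $\zeta_i(x)$ itself, then (2) holds automatically with $\kappa=0$ and $\ell=2L$. The real requirement is (3), which says that the noise does not concentrate near a point. Allowing other reference laws lets us cover discrete noise.

Define
$$\theta=\frac{\chi L\rho}{\nu},\qquad \tau=\Big\lceil\frac{16\chi}{p}\log\frac1{\eta L}\Big\rceil,$$
$$\mathcal R_T=\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+\eta^2L^2\Big(q\sigma^2+\frac{\delta^2}{p^2}\Big)+\tau\Big(\eta L+\frac1T\Big)L^2\rho^2 .$$
The quantity $\mathcal R_T$ vanishes as $T\to\infty$ and then $\eta\to0$. Our main result follows, with proof in Appendix A.2.

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose $\eta L\le p/4$, $\eta L\tau\le c$ and $\theta\le c$. The following hold for all $s\in[0,1]$ and $T\ge1$.*

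*(a) If every $\pi_i(x)$ is symmetric about the origin, then*
$$\mathcal G_T(f)\le C\Big[\mathcal R_T+(1-s)^2L^2\rho^2+\Lambda^2\rho^2+\theta^2(\kappa^2+\ell^2\rho^2)\Big].$$

*(b) If every $\pi_i(x)$, symmetric or not, has covariance at most $\omega^2I$, then*
$$\mathcal G_T(f)\le C\Big[\mathcal R_T+(1-s)^2L^2\rho^2+\Lambda^2\rho^2+\theta^2(\kappa^2+\omega^2+L^2\rho^2)\Big].$$

*(c) If $\pi_i(x)=\mathcal N(0,a_i(x)^2\Sigma)$ for scalars $a_i(x)$, then, with $\Delta+L\rho^2$ in place of $\Delta$,*
$$\mathcal G_T(F_\rho)\le C\Big[\mathcal R_T+(1-s)^2L^2\rho^2+\theta^2(\Lambda^2\rho^2+\kappa^2+\ell^2\rho^2)\Big].$$

Note that $\Lambda^2\rho^2\le M^2\rho^4$ and that $\theta$ is proportional to $\rho$. None of the floors contains $\delta$, $p$ or $\epsilon$. The next corollary states the rates in terms of $T$, with proof in Appendix A.3.

**Corollary 2.** *Let Assumptions 1–4 hold with $M<\infty$. Take $s=1$ and $\eta=L^{-1}\sqrt{n/T}$, and let $T$ be sufficiently large.*

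1. *If the reference laws are symmetric, $\kappa=0$ and $\rho\le(nT)^{-1/8}$, then $\mathcal G_T(f)=O(1/\sqrt{nT})$.*
2. *If $\zeta_i(x)\sim\pi_i(x)=\mathcal N(0,a_i^2\Sigma)$ with constant $a_i$, and $\rho\le(nT)^{-1/12}$, then $\mathcal G_T(F_\rho)=O(1/\sqrt{nT})$.*
3. *In part 2, let $\Sigma=I$ and $\rho=(nT)^{-1/12}$. Let $f$ be convex, with a nonempty bounded set $\mathcal X^\star$ of minimizers. Draw $x$ uniformly from $\bar x^0,\dots,\bar x^{T-1}$. With probability at least $0.99$,*
$$f(x)-\min f=O\big((nT)^{-1/6}\big),\qquad \operatorname{tr}\nabla^2f(x)\le\min_{\mathcal X^\star}\operatorname{tr}\nabla^2f+O\big((nT)^{-1/12}\big).$$

*The constants depend on $L,M,\Delta,\sigma,\chi,\nu$, and in part 3 also on $f$ and $d$. The local losses need not be convex.*

Ordinary mini-batch noise is usually skewed and may be discrete. Theorem 1(a) still applies to it, as we prove in Appendix A.1.

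**Proposition 3.** *Let each mini-batch consist of $B$ i.i.d. samples with $L$-Lipschitz gradients. Suppose the single-sample noise covariances satisfy*
$$0<\sigma_0^2\le\operatorname{tr}\Sigma_i(x)\le\sigma_1^2,\qquad 8\|\Sigma_i(x)\|\le\operatorname{tr}\Sigma_i(x).$$
*Suppose also that this noise, whitened on the range of $\Sigma_i(x)$, has a uniformly bounded sixth moment. Then Assumption 4 holds with $\pi_i(x)=\mathcal N(0,\Sigma_i(x)/B)$ and*
$$\kappa=\frac{K\sigma_1}{B},\qquad \ell=\frac{2L}{\sqrt B},\qquad \nu^2=\frac{\sigma_0^2}{2B}\min_i\sum_jw_{ij}^2,$$
*where $K$ depends only on $d$ and the moment bound.*

For $s=1$ and $M<\infty$, the floor is therefore $O(\rho^2/B+\rho^4)$. The condition $\theta\le c$ permits $B$ of order $\rho^{-2}$, which gives $O(\rho^4)$.

For comparison, the usual analysis of biased SGD (cf. Ajalloeian & Stich, 2020) gives the following baseline.

**Proposition 4.** *Under Assumptions 1–3 alone, for $\eta L\le p/4$ and all $s$, $\rho$ and $T$,*
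$$\mathcal G_T(f)\le\frac{2\Delta}{\eta T}+\frac{2\eta L\sigma^2}{n}+L^2\Big[\rho+\frac{4\eta}3\Big(\sigma\sqrt q+\frac{\delta+L\rho}{p}\Big)\Big]^2 .$$

**Remark 1.** The floor in Theorem 1 decreases with $s$. The choice $s=0$ is local SAM, as in SADDLe (Choudhary et al., 2025). Together with Theorem 5 below, this separates the two methods: under the same assumptions, the worst-case floor has order $\rho^2$ at $s=0$ and order $\rho^4$ at $s=1$.

**Remark 2.** When $\kappa=0$, part (b) multiplies the baseline floor $L^2\rho^2$ by $\chi^2\omega^2/\nu^2$ without any symmetry. The ratio $\nu^2/\omega^2$ is an effective dimension of the noise. Part (c) is informative even when $M=\infty$, since it gives an $O(\rho^4)$ floor for $F_\rho$ when $s=1$ and $\kappa=0$.

## 6 Lower Bounds

In this section, the floor of an instance is $\liminf_{\eta\to0}\liminf_{T\to\infty}\mathcal G_T(f)$. The constructions are in Appendix A.4.

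**Theorem 5.**

1. *(Noise is needed.) For $s=1$, there is a noiseless quadratic instance with floor $L^2\rho^2$.*
2. *(Local perturbation.) Let $\sigma>0$ and $\delta\ge4\max\{\sigma,L\rho\}$. For each $s$, there is a two-client instance with symmetric noise, $\kappa=\ell=0$, $\nu\ge c\sigma$ and $M=4L^2/\delta$, whose floor is at least $(1-s)^2L^2\rho^2/20$.*
3. *(Quartic term.) For every $W$ and all finite $L,M,\sigma>0$, there is an instance with additive isotropic Gaussian noise whose floor at $s=1$ is at least $cM^2\rho^4$ for all sufficiently small $\rho$.*
4. *(Skewness.) Let $80L\rho\le\kappa\le\sigma$. There is a quadratic instance with noise variance at most $3\sigma^2$, a symmetric reference law, $\ell=0$ and $\nu\ge c\sigma$, whose floor at $s=1$ is at least $cL^2\rho^2\kappa^2/\sigma^2$.*

## 7 Limitations and Future Work

Our improvement uses hypotheses that the original theorem does not make. Assumption 4 fails when the noise vanishes at a minimizer, and Theorem 5 shows that it cannot simply be dropped. Our step-size range is logarithmically smaller than the usual $\eta\lesssim p/L$ when $\chi$ is bounded. The constant $K$ in Proposition 3 depends on the dimension.

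The flatness guarantee concerns average sharpness and requires noise close to Gaussian with a common covariance shape. We prove nothing about the worst-case loss $\max_{\|\xi\|\le\rho}f(x+\xi)$ or the momentum variant Q-GFlat. We do not know whether the $\rho^6$ floor or the term $\theta^2\ell^2\rho^2$ is sharp.

## 8 Conclusion

Data heterogeneity cancels from GFlat's displacement, and non-degenerate symmetric noise removes the first-order bias that remains. This lowers the error floor from $\rho^2$ to the tight order $\rho^4$. For additive Gaussian noise, the analysis is accurate enough to identify the smoothed global loss as the objective that GFlat approximately optimizes.

## A Theoretical Analysis

### A.1 Discussion on the Noise Assumptions

**A variance bound is necessary.** Theorem 1 of Choudhary et al. (TMLR) assumes only a bound on the variance of *normalized* gradients. That bound always holds with constant $4$, and $\epsilon\le2$ always holds. For $\delta=0$ and a fixed admissible $\eta$, their right-hand side therefore tends to $O(L^2\rho^2)$ as $T\to\infty$.

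Now take two clients with $w_{ij}=1/2$, losses $f_i(x)=Lx^2/2$, and independent additive noise $\pm\sigma$. Then $\bar x^{t+1}=(1-\eta L)\bar x^t-\eta\bar\zeta^t-\eta L\bar\xi^t$, so
$$\big(\mathbb E|f'(\bar x^{t+1})|^2\big)^{1/2}\ge\eta L\big(\sigma/\sqrt2-L\rho\big).$$
This contradicts their bound for small $\rho$. Their Equation 22 accounts for the noise in the perturbation but not for the noise in the descent gradient. Their larger step-size range comes from a factor $(1-\sqrt\lambda)^{-1}$ dropped in their Equation 27.

**Proof of Proposition 3.** We use Theorem 1 of Bonis (2020). For i.i.d. centered $X_k\in\mathbb R^m$ with identity covariance and finite sixth moment, it states that
$$\mathcal W_4\Big(B^{-1/2}\sum_{k=1}^BX_k,\ \mathcal N(0,I)\Big)\le \frac{C}{\sqrt B}\Big(m^{1/4}\big\|\mathbb E[X_1X_1^\top\|X_1\|^2]\big\|_F^{1/2}+(\mathbb E\|X_1\|^6)^{1/4}\Big).$$
Apply this to the whitened noise and multiply by $(\Sigma_i(y)/B)^{1/2}$. This gives $\mathcal W_4(\zeta_i(y),\pi_i(y))\le K\sigma_1/B$.

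Next, let $(g,g')$ be centered Gaussian with the joint covariance of $(\zeta_i(x),\zeta_i(y))$ on a shared mini-batch. Then $\mathbb E\|g-g'\|^2\le L^2\|x-y\|^2/B$ and $\mathbb E\|g-g'\|^4\le3(\mathbb E\|g-g'\|^2)^2$. The triangle inequality gives (2).

Finally, $g=\sum_jw_{ij}\phi_j$ is Gaussian. Its covariance has trace $S\ge2\nu^2$ and eigenvalues $\mu_k\le S/8$. By concavity, $\log(1+2t\mu_k)\ge(8\mu_k/S)\log(1+tS/4)$. Hence
$$\mathbb E\|v+g\|^{-4}=\int_0^\infty t\,\mathbb Ee^{-t\|v+g\|^2}dt\le\int_0^\infty t\prod_k(1+2t\mu_k)^{-1/2}dt\le\int_0^\infty\frac{t\,dt}{(1+tS/4)^4}=\frac8{3S^2}\le\nu^{-4}.\qquad\square$$

### A.2 Convergence Rate Proof

We stack client vectors as the rows of $n\times d$ matrices. For these matrices we use the norm $\|X\|^2=\frac1n\sum_i\|x_i\|^2$ and its inner product. A bar denotes the average row, and $P=I-\frac1n\mathbf1\mathbf1^\top$. All iterates have finite second moments by Assumptions 1 and 2.

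Set
$$r=s\rho,\qquad b=(1-s)L\rho,\qquad y_i^t=x_i^t+ru_i^t .$$
The point $y_i^t$ is determined before $\mathcal B_i^t$ is drawn. Let $\zeta_i^t=\nabla f_i(y_i^t;\mathcal B_i^t)-\nabla f_i(y_i^t)$. Given the past, these vectors are centered and independent across clients. Assumption 1 gives
$$G_i^t=R_i^t+\zeta_i^t,\qquad R_i^t=\nabla f_i(y_i^t)+b_i^t,\qquad\|b_i^t\|\le b,$$
where $b_i^t$ may depend on $\mathcal B_i^t$. Since $\|R_i^t-\nabla f_i(\bar x^t)\|\le L\|x_i^t-\bar x^t\|+L\rho$, we have
$$\|\bar R^t-\nabla f(\bar x^t)\|\le L\rho+L\|PX^t\|,\qquad \|PR^t\|\le\delta+L\rho+L\|PX^t\|.\tag{4}$$

We first control the consensus error $\mathcal C=\frac1T\sum_{t<T}\mathbb E\|PX^t\|^2$.

**Lemma 6.** *If $\eta L\le p/4$, then $\sqrt{\mathcal C}\le\frac{4\eta}3\big(\sigma\sqrt q+(\delta+L\rho)/p\big)$. In particular,*
$$L^2\mathcal C\le C\mathcal E,\qquad \mathcal E:=\eta^2L^2\Big(q\sigma^2+\frac{\delta^2+L^2\rho^2}{p^2}\Big).$$

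*Proof.* Unrolling the update gives $PX^t=-\eta\sum_{k<t}(WP)^{t-k}(\zeta^k+R^k)$. The noise vectors are orthogonal in $L^2$ across clients and iterations. Their contribution thus has mean square at most
$$\frac{\eta^2\sigma^2}n\sum_{l\ge1}\|(WP)^l\|_F^2=\eta^2\sigma^2q.$$
For the remaining part, use $\sum_{l\ge1}\|WP\|_{\rm op}^l\le1/p$, Minkowski's inequality and (4). This yields
$$\sqrt{\mathcal C}\le\eta\sigma\sqrt q+\frac\eta p\big(\delta+L\rho+L\sqrt{\mathcal C}\big),$$
and the claim follows by rearranging. $\square$

The average satisfies $\bar x^{t+1}=\bar x^t-\eta(\bar R^t+\bar\zeta^t)$. For any $L$-smooth $h$ with $\Delta_h=h(x^0)-\inf h<\infty$, summing the descent inequality gives
$$\frac1T\sum_{t<T}\mathbb E\langle\nabla h(\bar x^t),\bar R^t\rangle\le\frac{\Delta_h}{\eta T}+\frac{\eta L\sigma^2}n+\frac{\eta L}T\sum_{t<T}\mathbb E\|\bar R^t\|^2.\tag{5}$$

**Proof of Proposition 4.** Take $h=f$ in (5) and use $2\langle a,a'\rangle=\|a\|^2+\|a'\|^2-\|a-a'\|^2$. The terms in $\|\bar R^t\|^2$ can be dropped because $\eta L\le1/2$. By (4), the mean square of $\bar R^t-\nabla f(\bar x^t)$, averaged over $t$, is at most $L^2(\rho+\sqrt{\mathcal C})^2$. Now apply Lemma 6. $\square$

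The next lemma bounds displacements with no factor $1/p$. It uses the disagreement energy familiar from decentralized gradient descent (Yuan et al., 2016).

**Lemma 7.** *Suppose $E^{t+1}=W(E^t-Q^t)$. Put $D^{t+1}=E^t-E^{t+1}$, $\Phi^t=\langle E^t,(I-W)E^t\rangle$ and $\gamma=p/(8\chi)$. Then*
$$\Phi^{t+1}+\frac1{4\chi}\|D^{t+1}\|^2\le(1-\gamma)\Phi^t+3\chi\|Q^t\|^2 .$$

*Proof.* Write $D=D^{t+1}$ and $Q=Q^t$. Since $(I-W)E^t=D-WQ$ and $I+W\succeq I/\chi$,
$$\Phi^{t+1}-\Phi^t=-\langle D,(I+W)D\rangle+2\langle D,WQ\rangle\le-\frac{\|D\|^2}{2\chi}+2\chi\|Q\|^2 .$$
Every nonzero eigenvalue of $I-W$ is at least $p$. Therefore
$$p\Phi^t\le\|(I-W)E^t\|^2\le2\|D\|^2+2\|Q\|^2.$$
Multiply this by $1/(8\chi)$ and add it to the first inequality. $\square$

**The frozen process.** For a point $z$, decompose $\nabla f_i(z+v)=\nabla f_i(z)+o_i(v)+e_i(v)$, where
$$o_i(v)=\frac{\nabla f_i(z+v)-\nabla f_i(z-v)}2,\qquad e_i(v)=\frac{\nabla f_i(z+v)+\nabla f_i(z-v)}2-\nabla f_i(z).$$
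The map $o_i$ is odd and satisfies $\|o_i(v)\|\le L\|v\|$. The map $e_i$ is $L$-Lipschitz. If $M<\infty$, its derivative has norm at most $M\|v\|$. On the ball of radius $\rho$, it is therefore $\Lambda$-Lipschitz and bounded by $\Lambda\rho$.

The frozen process at $z$ starts at a time $t_0$ from $\hat X^{t_0}=\hat V^{t_0}=0$. Driven by independent $\phi_i^t\sim\pi_i(z)$, it follows
$$\hat u_i^t=N(\hat V_i^t),\qquad \hat G_i^t=o_i(r\hat u_i^t)+\phi_i^t,\qquad \hat X^{t+1}=W(\hat X^t-\hat G^t),\qquad \hat V^{t+1}=\hat X^t-\hat X^{t+1}.\tag{6}$$

For each $j\ge0$ with $(j+1)\tau<T$, put $t_0=j\tau$ and $z=z_j=\bar x^{t_0}$. Define the integer intervals
$$\mathcal K_j=[t_0,\min\{t_0+2\tau,T\}),\qquad \mathcal I_j=[t_0+\tau,\min\{t_0+2\tau,T\}).$$
There are at most $T/\tau$ such indices. The blocks $\mathcal I_j$ partition $[\tau,T)$, and each time lies in at most two windows $\mathcal K_j$.

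We couple (6) to GFlat separately on each window. Given the joint past at time $t$, we draw each pair $(\zeta_i^t,\phi_i^t)$ from an optimal coupling in (2), independently across clients. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Concretely, we draw the mini-batch as usual and then draw $\phi_i^t$ from its conditional law given $\zeta_i^t$.

This construction leaves the law of GFlat unchanged. Given the past at $t_0$, the $\phi_i^t$ are independent with laws $\pi_i(z)$. We write $\mathbb E_t$ for expectation given the joint past at time $t$, and set
$$\psi_t=\mathbb E\|U^t-\hat U^t\|^2,\qquad b_0^2=\kappa^2+\ell^2\rho^2+b^2+\Lambda^2\rho^2,$$
$$S_t=\mathbb E\|\nabla f(z)\|^2+L^2\,\mathbb E\|X^t-\mathbf1z^\top\|^2+b_0^2 .$$

**Lemma 8.** *If $\theta\le1/20$, then for every window,*
$$L^2\rho^2\sum_{t\in\mathcal I_j}\psi_t\le C\Big[L^2\,\mathbb E\|PX^{t_0}\|^2+\mathcal E+\theta^2\sum_{t\in\mathcal K_j}S_t\Big].$$

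*Proof.* **Step 1: cancel the heterogeneity.** Let $H$ have rows $\nabla f_i(z)-\nabla f(z)$, and put $Y=-\sum_{k\ge1}W^kH$. Since $H=PH$, the series converges. Moreover, $\|Y\|\le\delta/p$ and $Y=W(Y-H)$. The sequences
$$E^t=X^t/\eta-\hat X^t-Y,\qquad Q^t=G^t-\hat G^t-H$$
satisfy the recursion of Lemma 7, with
$$D^{t+1}=(X^t-X^{t+1})/\eta-\hat V^{t+1}.$$

Writing $m_i^t=\zeta_i^t+b_i^t-\phi_i^t$, we have
$$Q_i^t=\nabla f(z)+\big[\nabla f_i(y_i^t)-\nabla f_i(z+r\hat u_i^t)\big]+e_i(r\hat u_i^t)+m_i^t .$$
Only $m_i^t$ depends on the draws at time $t$. By (2),
$$(\mathbb E_t\|m_i^t\|^4)^{1/4}\le\mu_i:=\kappa+b+\ell\rho+2L\|x_i^t-z\| .$$
The bracket has norm at most $L\|x_i^t-z\|+L\rho\|u_i^t-\hat u_i^t\|$. Consequently,
$$\mathbb E\|Q^t\|^2\le2L^2\rho^2\psi_t+CS_t.\tag{7}$$

**Step 2: pass through the normalization.** For $a'\ne0$,
$$\|N(a)-N(a')\|\le2\|a-a'\|/\|a'\|.\tag{8}$$
Given the past, $\hat V_i^{t+1}$ is a fixed vector plus $\sum_kw_{ik}\phi_k^t$. By (8), Cauchy–Schwarz and (3),
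$$\mathbb E_t\|u_i^{t+1}-\hat u_i^{t+1}\|^2\le4\nu^{-2}\big(\mathbb E_t\|D_i^{t+1}\|^4\big)^{1/2}.$$
Similarly, $D_i^{t+1}$ is a fixed vector plus $\sum_kw_{ik}m_k^t$. Hence
$$\big(\mathbb E_t\|D_i^{t+1}\|^4\big)^{1/4}\le\|\mathbb E_tD_i^{t+1}\|+2\sum_kw_{ik}\mu_k .$$
We square this, apply Jensen's inequality, and average over $i$ using double stochasticity. The result is
$$\psi_{t+1}\le\nu^{-2}\big(8\,\mathbb E\|D^{t+1}\|^2+CS_t\big).\tag{9}$$

**Step 3: combine the two estimates.** Let $A=\nu^2/(32\chi)$ and $\Psi_t=\mathbb E\Phi^t+A\psi_t$. We have $6\chi L^2\rho^2=192\theta^2A\le A/2$ and $\gamma\le1/8$. Lemma 7, (7) and (9) therefore give
$$\Psi_{t+1}\le(1-\gamma)\mathbb E\Phi^t+\frac A2\psi_t+C\chi S_t\le(1-\gamma)\Psi_t-\frac A4\psi_t+C\chi S_t .$$
Iterating over the first $\tau$ steps and then summing over $\mathcal I_j$ yields
$$\frac A4\sum_{t\in\mathcal I_j}\psi_t\le(1-\gamma)^\tau\Psi_{t_0}+C\chi\sum_{t\in\mathcal K_j}S_t .$$
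The choice of $\tau$ ensures $(1-\gamma)^\tau\le\eta^2L^2$. Since $\hat X^{t_0}=0$ and $\psi_{t_0}\le1$,
$$\Psi_{t_0}\le4\eta^{-2}\,\mathbb E\|PX^{t_0}\|^2+4\delta^2/p^2+A.$$
Multiplying by $4L^2\rho^2/A=128\theta^2/\chi$ proves the lemma. $\square$

We can now reduce Theorem 1 to a question about the frozen process. Let $\Gamma^t=\frac1n\sum_i\nabla f_i(z+r\hat u_i^t)$. For deterministic $z$ and $t_0=0$, define
$$\beta_h^2=\sup_z\frac1\tau\sum_{t=\tau}^{2\tau-1}\|\mathbb E\Gamma^t-\nabla h(z)\|^2 .$$

**Lemma 9.** *Let $h$ be $L$-smooth and bounded below, with $\|\nabla h-\nabla f\|\le\Lambda\rho$ everywhere. Under the common hypotheses of Theorem 1, and with $\Delta_h$ in place of $\Delta$,*
$$\mathcal G_T(h)\le C\big[\mathcal R_T+b^2+\beta_h^2+\theta^2b_0^2\big].$$

*Proof.* Put $\alpha=\eta L\tau$. We may assume $c\le1/20$, and the constants $C$ below do not depend on $c$. By (4) and Lemma 6,
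$$\frac1T\sum_{t<T}\mathbb E\|\bar R^t\|^2\le C\big(\mathcal G_T(f)+L^2\rho^2+\mathcal E\big).\tag{10}$$

For $t\in\mathcal K_j$, the recursion for the average gives
$$\mathbb E\|\bar x^t-z_j\|^2\le\frac{4\eta^2\tau\sigma^2}n+4\eta^2\tau\sum_{k\in\mathcal K_j}\mathbb E\|\bar R^k\|^2.$$
Summing over $t$ and $j$, we obtain
$$\mathcal D:=\frac{L^2}T\sum_j\sum_{t\in\mathcal K_j}\mathbb E\|\bar x^t-z_j\|^2\le C\alpha\Big[\frac{\eta L\sigma^2}n+\alpha\big(\mathcal G_T(f)+L^2\rho^2+\mathcal E\big)\Big].\tag{11}$$

We also have $\|\nabla f(z)\|\le\|\nabla f(\bar x^t)\|+L\|\bar x^t-z\|$ and $\|X^t-\mathbf1z^\top\|^2=\|PX^t\|^2+\|\bar x^t-z\|^2$. Summing Lemma 8 over the windows therefore gives
$$\frac{L^2\rho^2}T\sum_j\sum_{t\in\mathcal I_j}\psi_t\le C\big[\mathcal E+\theta^2(\mathcal G_T(f)+\mathcal D+b_0^2)\big].\tag{12}$$

For $t\in\mathcal I_j$, write
$$\bar R^t=\nabla h(\bar x^t)+O^t+\varrho^t,\qquad O^t=\Gamma^t-\mathbb E_{t_0}\Gamma^t .$$
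Then $\|O^t\|\le2L\rho$. The remainder is the sum of $\bar R^t-\Gamma^t$, $\mathbb E_{t_0}\Gamma^t-\nabla h(z)$ and $\nabla h(z)-\nabla h(\bar x^t)$, so
$$\|\varrho^t\|\le L\|PX^t\|+2L\|\bar x^t-z\|+L\rho\|U^t-\hat U^t\|+b+\|\mathbb E_{t_0}\Gamma^t-\nabla h(z)\|.\tag{13}$$
The squares of the last term sum to at most $\tau\beta_h^2$ over each block.

Since $\mathbb E\langle\nabla h(z),O^t\rangle=0$,
$$\mathbb E\langle\nabla h(\bar x^t),O^t\rangle\ge-2L^2\rho\,\mathbb E\|\bar x^t-z\|.$$
Two applications of Young's inequality now give
$$\mathbb E\langle\nabla h(\bar x^t),\bar R^t\rangle\ge\tfrac12\mathbb E\|\nabla h(\bar x^t)\|^2-\tfrac12\mathbb E\|\varrho^t\|^2-\alpha L^2\rho^2-\frac{L^2}\alpha\mathbb E\|\bar x^t-z\|^2 .$$
For $t<\tau$, we use (4) instead:
$$\langle\nabla h(\bar x^t),\bar R^t\rangle\ge\tfrac12\|\nabla h(\bar x^t)\|^2-\tfrac12\big(2L\rho+L\|PX^t\|\big)^2.$$

Substituting these bounds into (5) and applying (10)–(13), we find
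$$\mathcal G_T(h)\le C\Big[\frac{\Delta_h}{\eta T}+\frac{\eta L\sigma^2}n+\mathcal E+\Big(\alpha+\frac\tau T\Big)L^2\rho^2+b^2+\beta_h^2+\theta^2b_0^2+(\alpha+\theta^2)\mathcal G_T(f)\Big].$$
Finally, $\mathcal G_T(f)\le2\mathcal G_T(h)+2\Lambda^2\rho^2$. For $c$ small, the resulting multiple of $\mathcal G_T(h)$ can be absorbed on the left. The leftover terms satisfy
$$\alpha\Lambda^2\rho^2\le\alpha L^2\rho^2,\qquad \theta^2\Lambda^2\rho^2\le\theta^2b_0^2,\qquad \eta^2L^4\rho^2/p^2\le\alpha L^2\rho^2,$$
where the last inequality uses $\tau\ge1/p$. $\square$

**Proof of Theorem 1.** It remains to bound $\beta_h$ in each case. Fix $z$ and take $t_0=0$.

*(a)* By induction in (6), changing the sign of every $\phi_i^t$ changes the sign of every $\hat u_i^t$. Thus $\hat u_i^t$ has a symmetric law, and $\mathbb Eo_i(r\hat u_i^t)=0$. It follows that
$$\mathbb E\Gamma^t=\nabla f(z)+\frac1n\sum_i\mathbb Ee_i(r\hat u_i^t).\tag{14}$$
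Hence $\beta_f\le\Lambda\rho$, and Lemma 9 gives (a).

For the other two parts, let $\check V^t$ and $\check u_i^t$ denote the process (6) with $o_i$ deleted. Explicitly,
$$\check V^t=W\phi^{t-1}-\sum_{l=1}^{t-1}(I-W)W^l\phi^{t-1-l}.\tag{15}$$
The difference of the two processes starts at zero and has inputs of norm at most $L\rho$. Lemma 7 gives
$$\sum_{t=1}^{2\tau}\|\hat V^t-\check V^t\|^2\le24\tau\chi^2L^2\rho^2.$$
The vector $\hat V^t-\check V^t$ is determined before $\phi^{t-1}$ is drawn. By (8), (3) and Jensen's inequality,
$$\frac1\tau\sum_{t=\tau}^{2\tau-1}\mathbb E\|\hat U^t-\check U^t\|^2\le96\,\theta^2.\tag{16}$$

*(b)* The squared coefficients in row $i$ of (15) sum to at most the $i$-th diagonal entry of $W^2+\sum_{l\ge1}(I-W)^2W^{2l}$. This matrix has eigenvalues $2\lambda_k^2/(1+\lambda_k)\le2\chi$. For every unit vector $v$, Cauchy–Schwarz gives
$$|\mathbb E\langle v,\check u_i^t\rangle|^2\le\mathbb E\langle v,\check V_i^t\rangle^2\;\mathbb E\|\check V_i^t\|^{-2}\le2\chi\omega^2/\nu^2 .$$
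If $\Lambda=L$, then $\beta_f\le\Lambda\rho$ holds trivially. Otherwise $\Lambda=M\rho$, and Taylor's theorem gives
$$\|\mathbb E\Gamma^t-\nabla f(z)\|\le\Lambda\rho+L\rho\|\mathbb E\hat U^t\|.$$
Together with (16), this shows $\beta_f^2\le C[\Lambda^2\rho^2+\theta^2(\omega^2+L^2\rho^2)]$. Lemma 9 and $\ell\le2L$ give (b).

*(c)* The function $F_\rho$ is $L$-smooth. By the symmetry of $N(g)$, it satisfies $\|\nabla F_\rho-\nabla f\|\le\Lambda\rho$ and $\Delta_{F_\rho}\le\Delta+L\rho^2/2$.

By (15), $\check V_i^t$ is a centered Gaussian whose covariance is a multiple of $\Sigma$. By (3), this covariance is nonzero. Thus $\check u_i^t$ has the law of $N(g)$ for *every* client, and
$$\nabla F_r(z)=\nabla f(z)+\frac1n\sum_i\mathbb Ee_i(r\check u_i^t).$$
Subtract this from (14). The Lipschitz bound on $e_i$, (16), and $\|\nabla F_\rho-\nabla F_r\|\le b$ give
$$\beta_{F_\rho}^2\le C(b^2+\theta^2\Lambda^2\rho^2).$$
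Lemma 9 gives (c). $\square$

### A.3 Proof for Corollary 2

For a fixed problem and graph, $\tau=O(\log T)$. The conditions of Theorem 1 therefore hold for large $T$. The first two terms of $\mathcal R_T$ sum to $(L\Delta+\sigma^2)/\sqrt{nT}$. The others are $O(1/T)$ and $O(\rho^2T^{-1/2}\log T)$, so both are $o(T^{-1/2})$.

In part 1, the floor in Theorem 1(a) is $O(\rho^4)$. In part 2, we may take $\kappa=\ell=0$, so the floor in Theorem 1(c) is $O(\rho^6)$. The stated radii make each of these $O(1/\sqrt{nT})$.

For part 3, Markov's inequality gives $\|\nabla F_\rho(x)\|=O(\rho^3)$ with probability at least $0.99$. On this event, $\|\nabla f(x)\|=O(\rho^2)$.

Let $x^\circ$ minimize $\operatorname{tr}\nabla^2f$ over $\mathcal X^\star$. Choose an open ball of radius $R$ about $x^\circ$ that contains $\mathcal X^\star$. On its boundary, $f-\min f$ is at least some $m>0$. By convexity, $\|\nabla f\|\ge m/R$ outside the ball. For large $T$, the point $x$ must therefore lie inside it.

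Convexity of $F_\rho$ now gives $F_\rho(x)-F_\rho(x^\circ)\le R\|\nabla F_\rho(x)\|=O(\rho^3)$. By (1),
$$f(x)-\min f+\frac{\rho^2}{2d}\big(\operatorname{tr}\nabla^2f(x)-\operatorname{tr}\nabla^2f(x^\circ)\big)\le O(\rho^3).$$
Both claims follow, since $f(x)\ge\min f$ and $0\le\operatorname{tr}\nabla^2f\le dL$. $\square$

### A.4 Proof for Theorem 5

**Part 1.** Take $n=d=1$, $f(x)=Lx^2/2$, $x^0>0$ and $\eta L<1$. By induction, for all $t\ge1$ we have $u^t=1$ and
$$x^{t+1}+\rho=(1-\eta L)(x^t+\rho)>0.$$
Hence $x^t\to-\rho$, and the floor is $L^2\rho^2$.

**Part 2.** Take $n=2$, $w_{ij}=1/2$ and $d=7$. The losses depend only on the first coordinate, denoted $x$, through
$$f_1'(x)=\frac\delta2+\frac\delta4\sin\frac{4Lx}\delta,\qquad f_2'(x)=-\frac\delta2 .$$
Then $f'(x)=\frac\delta8\sin(4Lx/\delta)$, so $f$ is bounded. The smoothness and heterogeneity bounds hold with $M=4L^2/\delta$.

Let the additive noise be uniform on the sphere of radius $\sigma$ in the other six coordinates. Any ball of radius $a\sigma$ has probability at most $Ca^5$ under this law. Conditioning on one client's noise gives (3) with $\nu\ge c\sigma$.

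The first coordinate of client 1's normalized gradient is
$$k(x)=\frac{f_1'(x)}{\sqrt{f_1'(x)^2+\sigma^2}}\in[1/\sqrt2,1].$$
By continuity, some $x_*\in[-\rho,0]$ solves $x_*+(1-s)\rho\,k(x_*)=0$. It satisfies $|x_*|\ge(1-s)\rho/\sqrt2$.

Start the algorithm at $x_*$. As long as the displacement has first coordinate zero, client 1 queries at first coordinate $0$. The two derivatives are then $\delta/2$ and $-\delta/2$, and they cancel. By induction, the first coordinate stays at $x_*$ forever. Since $4L|x_*|/\delta\le1$,
$$\mathcal G_T(f)=f'(x_*)^2\ge\frac{L^2x_*^2}{\pi^2}\ge\frac{(1-s)^2L^2\rho^2}{20}.$$

**Part 3.** Take $d=8$, additive noise $\mathcal N(0,\sigma^2I/8)$ and $k=2M/L$. Condition (3) holds by the Gaussian computation in Appendix A.1. Give every client the loss
$$f(x)=\frac L4\|x\|^2+\frac L{2k}\Big(x_1-\frac{\sin kx_1}k\Big).$$
It is bounded below and $L$-smooth, and its Hessian is $M$-Lipschitz. With $y=kx_1$ and $a=1-\mathbb E\cos(k\rho N(g)_1)$,
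$$\partial_1f=\frac L{2k}(y+1-\cos y),\qquad \partial_1F_\rho-\partial_1f=\frac{La}{2k}\cos y .$$
For $k\rho\le1$, we have $k^2\rho^2/24\le a\le1$.

If $|y|\le1$, then $\cos y\ge1/2$. If $|y|>1$, then $|y+1-\cos y|\ge\cos1\ge1/2$, because $y+1-\cos y$ is nondecreasing. In either case,
$$\|\nabla f\|+\|\nabla F_\rho\|\ge\frac{La}{4k}\ge\frac{M\rho^2}{48}.$$
Thus $\mathcal G_T(f)+\mathcal G_T(F_\rho)\ge M^2\rho^4/4608$. By Theorem 1(c), the second summand is at most $C\theta^2M^2\rho^4$ in the limit. For small $\rho$, this is less than half of the lower bound.

**Part 4.** Take $n=1$, $d=7$ and $f(x)=Lx_1^2/2$. Let $\varepsilon$ be a uniform sign, and let $v$ be independent and uniform on the unit sphere of $\mathbb R^6$. Use the additive noise and reference variable
$$\zeta=\big(\kappa\varepsilon,\ \sigma(1+\varepsilon/2)v\big),\qquad \phi=\big(0,\ \sigma(1+\varepsilon/2)v\big).$$
The noise is centered, with variance at most $3\sigma^2$. The law of $\phi$ is symmetric, $\|\zeta-\phi\|=\kappa$, and $\nu\ge c\sigma$ as in Part 2. Since $\kappa\le\sigma$, the mean $m=\mathbb EN(\zeta)_1$ satisfies
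$$|m|=\frac\kappa2\Big[(\kappa^2+\sigma^2/4)^{-1/2}-(\kappa^2+9\sigma^2/4)^{-1/2}\Big]\ge\frac\kappa{10\sigma}.$$

Write $x^t$ and $u^t$ for first coordinates, and let $\eta L\le1$. The recursion
$$\mathbb Ex^{t+1}=(1-\eta L)\mathbb Ex^t-\eta L\rho\,\mathbb Eu^t$$
shows that $\mathbb Ex^t$ is bounded. Telescoping it then gives $\frac1T\sum_{t<T}\mathbb E(x^t+\rho u^t)\to0$.

Since $\|\zeta\|\ge\sigma/2$, inequality (8) gives
$$|\mathbb Eu^{t+1}-m|\le\frac{4L(\mathbb E|x^t|+\rho)}\sigma.$$
For $A_T=\frac1T\sum_{t<T}\mathbb E|x^t|$, we conclude that
$$A_T\ge\rho\Big(\frac\kappa{10\sigma}-\frac{4L(A_T+\rho)}\sigma\Big)-o(1).$$
Because $80L\rho\le\kappa\le\sigma$, this implies $A_T\ge\rho\kappa/(21\sigma)-o(1)$. The claim follows from $\mathcal G_T(f)\ge L^2A_T^2$. $\square$
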